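# The Price of Opportunism in Adaptive Conformal Inference with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principato and Stoltz (2025) treat adaptive conformal inference [ACI] as a repeated game against an opponent whose mixed actions lie in an unknown convex set $Q$. They ask at what rate validity and efficiency can be obtained together. We study this question when the conformal level may depend on a covariate with $K$ values and the target is the shortest length achievable with knowledge of $Q$. Blackwell's rate $T^{-1/2}$ is available when $Q$ is known, and also when $K=1$. We prove that a single binary covariate rules it out: the minimax rate is then exactly $T^{-2/5}$, and an efficient strategy attains it. For every $K\geq2$, we characterize the minimax rate, up to one logarithm, by an extremal problem on points and hyperplanes in the simplex. This shows that the optimal exponent is strictly below $2/5$ as soon as $K\geq3$, is always at least $K/(3K-1)$, and tends to $1/3$ as $K\to\infty$. The lower bounds hold for a fixed calibration set, against oblivious opponents, even when the learner is told the target length.

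## 1. Introduction

Conformal inference (Vovk, Gammerman and Shafer, 2005) turns point forecasts into prediction sets. In its adaptive version [ACI], due to Gibbs and Candès (2021), the level of the sets is tuned online so that a fraction $1-\alpha$ of the outcomes is covered on any data sequence. This property is called *validity*. It says nothing about *efficiency*, that is, the average length of the sets.

Principato and Stoltz (2025) handle both criteria in a finite game with vector payoffs. They use the opportunistic approachability of Bernstein, Mannor and Shimkin (2014): when the opponent's mixed actions stay in a convex set $Q$, the learner reaches a target adapted to $Q$ without knowing $Q$. Their guarantees are asymptotic, and their Section 7 asks for the optimal rates.

Their protocol shows the covariate to the learner before the level is chosen, although their finite game makes no use of it. Using it can shorten the intervals, and their general convergence theorem (Appendix D.1 therein) covers this case. We determine how fast that convergence can be. One bit of covariate information is enough to make ignorance of $Q$ cost a polynomial factor.

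### 1.1 Related Works

**Rates for opportunistic approachability.** When $Q$ is known, the strategy of Blackwell (1956) converges at rate $T^{-1/2}$. Our target length is the constrained minimax value of Mannor, Tsitsiklis and Yu (2009). AmaniHamedani and Walton (2026) reach such values at rate $\sqrt{\ln T/T}$ when the opponent's action set is known.

For unknown sets, Mannor, Perchet and Stoltz (2014) obtain the rate $T^{-1/4}$ and ask whether it is optimal. Marinov et al. (2026) obtain $T^{-1/4}$ efficiently, $T^{-1/3}$ inefficiently, and $T^{-1/2}$ in some low-dimensional cases. These two works restrict the opponent's *observed* actions. Like Principato and Stoltz, we restrict *mixed* actions, from which only samples are observed. We know of no published lower bound slower than $T^{-1/2}$ for a target that varies continuously with $Q$.

**The cost of validity.** Srinivas (2025) gives upper and lower bounds for competing with the best fixed interval in hindsight. Liu (2026) and Gui, Barber and Ma (2026) quantify what worst-case coverage constraints cost on i.i.d. data. The cost studied here has a different source, since it disappears when $Q$ is known.

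**Tools.** Our lower bound embeds an Assouad-type argument (see Tsybakov, 2009) in a random walk. The upper bounds use virtual queues (Neely, 2010), exponential weights (Cesa-Bianchi and Lugosi, 2006), and deterministic calibration (Kakade and Foster, 2004; Vovk, Takemura and Shafer, 2005). The diagonal strips of Appendix A.3 echo Minty's (1962) parametrization of monotone sets.

Our construction for $K\geq3$ is inspired by the vertical curves of dimension larger than two that Antonelli and Young (2024) build in the Heisenberg group. Related point–line configurations, without an order constraint, are studied by Cohen, Pohoata and Zakharov (2025) and by Logunov and Zakharov (2025).

### 1.2 Contributions and Outline

**(i) A geometric characterization of the minimax rate.** We introduce configurations called sweeps and show that their maximal size determines the rate up to a logarithm.

**(ii) Explicit rates.** We deduce the following picture. The first row is given for comparison, and logarithms are omitted in the last two.

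| Setting | Rate |
|---|---|
| $Q$ known, or $K=1$ | $T^{-1/2}$ is achievable |
| $K=2$ | exactly $T^{-2/5}$ |
| $K=3$ | between $T^{-0.3996}$ and $T^{-3/8}$ |
| $K$ large | between $T^{-1/3-0.4/\ln(K-2)}$ and $T^{-K/(3K-1)}$ |

Section 2 defines the game. Sections 3 and 4 present the two contributions, and Section 5 proves the lower bound. The appendices contain the strategies and the geometric estimates.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The set of distributions on $S$ is $\Delta(S)$, and $d$ is the Euclidean distance. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $K$, the calibration scores and the score bound $L$.

## 2. Adaptive Conformal Inference [ACI] with a Covariate as a Repeated Game

### 2.1 Reminder on the Finite Game, and Addition of a Covariate

We start from Section 2.3 of Principato and Stoltz (2025). Fix $\alpha\in(0,1)$ and calibration scores $0<s_{(1)}<\dots<s_{(N-1)}<L$, and set $s_{(N)}=L$. The learner picks a level in $\mathcal A=\{0,1/N,\dots,1\}$. Level $a<1$ yields the interval of radius $s_{(N(1-a))}$ around the point forecast, and level $1$ yields the empty set. The outcome is summarized by $b\in\mathcal B=\mathcal A\setminus\{0\}$, and it is missed exactly when $b\leq a$.

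We choose units so that $2L=1$ and write $\ell(a)\in[0,1]$ for the length at level $a$. The two smallest positive lengths are $\ell_1<\ell_2$, attained at $a^{(1)}=1-1/N$ and $a^{(2)}=1-2/N$. We assume the following throughout.

**Assumption 1.** There are at least two calibration scores, and $s_{(1)}<(1-\alpha)L$. In particular, $\ell_2<1$ and $\ell_1<1-\alpha$.

The inequality holds, for instance, when $\alpha\leq1/2$ and $L$ is twice the largest score.

**Protocol.** The covariate takes values in $[K]$. A *rule* $p\in\Delta(\mathcal A)^K$ gives a distribution of levels for each covariate value. At round $t\in[T]$:

1. Based on the past, the learner picks a rule $p_t$ and the opponent picks $q_t\in\Delta([K]\times\mathcal B)$.
2. A pair $(x_t,b_t)$ is drawn from $q_t$, and $a_t$ is drawn from $p_t(\,\cdot\mid x_t)$.
3. The triple $(x_t,a_t,b_t)$ is observed.

Choosing a rule before seeing $x_t$ is equivalent to choosing a level after seeing it. The average payoff is
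$$\overline m_T=\frac1T\sum_{t=1}^T\bigl(\mathbf 1_{b_t\leq a_t},\ \ell(a_t)\bigr).$$

Let $z(q)\in\Delta([K])$ be the covariate marginal of $q$, and let $\Lambda(p)_x=\sum_a p(a\mid x)\,\ell(a)$. The expected miscoverage and length are
$$\operatorname{mis}(p,q)=\sum_{x,a,b}q(x,b)\,p(a\mid x)\,\mathbf 1_{b\leq a},\qquad \operatorname{len}(p,q)=\langle z(q),\Lambda(p)\rangle .$$

### 2.2 Formal Statement of the Objective

Let $Q\subseteq\Delta([K]\times\mathcal B)$ be non-empty, closed and convex. The opponent is *$Q$-restricted* if $q_t\in Q$ for all $t$. Define
$$\ell^\star(q)=\min\{\operatorname{len}(p,q):\operatorname{mis}(p,q)\leq\alpha\},\qquad \ell^\star_Q=\max_{q\in Q}\ell^\star(q),\qquad \mathcal C^\star_Q=[0,\alpha]\times[0,\ell^\star_Q].$$
This target corresponds to the randomized response function described in Section 5.3 of Principato and Stoltz (2025).

No smaller length can be guaranteed together with validity, because the opponent may play a fixed $q\in Q$. Conversely, Blackwell's condition holds for $\mathcal C^\star_Q$ on $Q$. A learner who knows $Q$ can therefore ensure $\mathbb E\,d(\overline m_T,\mathcal C^\star_Q)\leq C/\sqrt T$.

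The function $\ell^\star$ is $(1+1/\alpha)$-Lipschitz in $\ell^1$-norm. Indeed, a rule valid for $q$ becomes valid for $q'$ when it is mixed with level $0$ with weight $\min\{1,\|q-q'\|_1/\alpha\}$. Our lower bounds are thus not caused by discontinuities of the target.

**The question at hand.** We study
$$R_T(K)=\inf_{\text{learner}}\ \sup_{Q}\ \sup_{Q\text{-restricted opponents}}\ \mathbb E\,d\bigl(\overline m_T,\mathcal C^\star_Q\bigr),$$
where the learner knows $T$ but not $Q$.

## 3. First Contribution: A Geometric Characterization of the Minimax Rate

**Definition 2 (sweep).** An *$\varepsilon$-sweep* of size $n$ is a family of triples $(u_i,z_i,h_i)\in[0,1]\times\Delta([K])\times[-1,1]^K$, indexed by $i\in[n]$, such that
$$\langle z_i,h_i\rangle=0\ \text{ for all } i,\qquad (u_j-u_i)\,\langle z_j,h_i\rangle\geq\varepsilon\ \text{ for all } i\neq j.$$
We denote by $n_K(\varepsilon)$ the largest size of an $\varepsilon$-sweep.

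Order the indices by increasing $u_i$. The hyperplane orthogonal to $h_i$ then passes through $z_i$ and separates the earlier points from the later ones. In the game, $u_i$ is a price at which length is traded for coverage, $z_i$ is a covariate distribution, and $h_i$ is a transfer of length between covariate values.

**Theorem 3 (first main result).** *For all $K\geq2$, $T\geq2$ and $\varepsilon\in(0,1/2]$,*
$$c\,\min\Bigl\{\varepsilon,\sqrt{n_K(\varepsilon)/T}\Bigr\}\ \leq\ R_T(K)\ \leq\ C\Bigl(\varepsilon+\sqrt{n_K(\varepsilon)/T}\,\ln(1/\varepsilon)\Bigr).\tag{1}$$
*Consequently,*
$$c\,\rho_T\leq R_T(K)\leq C\rho_T\ln T,\qquad\text{where}\quad \rho_T=\sup_{0<\varepsilon\leq1/2}\ \min\Bigl\{\varepsilon,\sqrt{n_K(\varepsilon)/T}\Bigr\}.\tag{2}$$
*The lower bound holds for opponents that fix $q_1,\dots,q_T$ in advance, even if the learner is told $\ell^\star_Q$. The strategy achieving the upper bound misses at most $\alpha T+\sqrt T+1$ outcomes on every sequence.*

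The two sides of (1) are proved in Section 5 and Appendix A.2. The lower bound in (2) is then immediate, and so is the upper bound when $\rho_T>1/4$. Otherwise, take $\varepsilon=2\rho_T$. The definition of $\rho_T$ forces $\sqrt{n_K(\varepsilon)/T}\leq\rho_T$, and hence also $\ln(1/\varepsilon)\leq\ln T$.

## 4. Second Contribution: Rates Depending on the Number $K$ of Covariate Values

### 4.1 Binary Covariate

**Theorem 4 (second main result).** *For all $T\geq2$,*
$$c\,T^{-2/5}\leq R_T(2)\leq C\,T^{-2/5}.$$

**Proof of the lower bound.** Let $n=\lceil T^{1/5}\rceil$ and
$$u_i=i/n,\qquad z_i=(u_i,\,1-u_i),\qquad h_i=(1-u_i,\,-u_i).$$
Then $\langle z_j,h_i\rangle=u_j-u_i$, so this is an $n^{-2}$-sweep of size $n$. Apply (1). ∎

The upper bound is proved in Appendix A.3. It uses a dedicated polynomial-time strategy that avoids the logarithm in (1).

### 4.2 Three or More Values

**Proposition 5.** *For $K\geq2$ and $\varepsilon\leq1/2$, we have $n_K(\varepsilon)\leq C\varepsilon^{-(K-1)/K}$. Moreover, $n_K(\varepsilon)\geq c\,\varepsilon^{-1/(1+\beta)}$ in each of the following cases:*
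$$K\geq3\ \text{ and }\ \beta=\frac{\ln 10000}{\ln 11000};\qquad\qquad K\geq4\ \text{ and }\ \beta=\frac{\ln36}{\ln(K-2)}.$$

The proof is in Appendix B.

**Corollary 6.** *For $K\geq3$ and $T\geq2$,*
$$c\,T^{-0.3996}\leq R_T(K)\leq C\,T^{-K/(3K-1)}\ln T.$$
*For $K\geq4$, we also have $R_T(K)\geq c\,T^{-1/3-0.4/\ln(K-2)}$.*

**Proof.** Apply (1) with $\varepsilon=\frac12T^{-K/(3K-1)}$ for the upper bound, and with $\varepsilon=\frac12T^{-(1+\beta)/(3+2\beta)}$ for the lower bounds. The exponent $(1+\beta)/(3+2\beta)$ is below $0.3996$ for the first value of $\beta$. It is always at most $1/3+\beta/9$, and $(\ln36)/9<0.4$. ∎

By continuity of $\ell^\star$, the closed convex image of $Q$ under the randomized response, as defined by Principato and Stoltz (2025), is contained in $\mathcal C^\star_Q$. Hence no exponent larger than $1/3$ can be attached to their general convergence theorem, whatever the strategy, even for conformal games alone.

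## 5. Proof of the Lower Bound of Theorem 3

We attach a hidden sign to each point of a sweep. The sweep lets a learner who knows the signs exploit them one price at a time, which keeps the target length small. The opponent then moves the price along a martingale and never stays long enough at one price for its sign to be learned.

*Step 1: A family of outcome distributions.* By Assumption 1, we may fix $v$ with $\ell_1<v<\min\{\ell_2,1-\alpha\}$. Then
$$\frac{\alpha}{1-v}<\min\Bigl\{\frac{1-\alpha}{v},\ \frac{\alpha}{\ell_2-v}\Bigr\}.$$
Fix an interval $[\mu_0,\mu_0+D]$, with $D>0$, lying strictly between these two numbers. Let $S_\mu(y)=\alpha+\mu(v-y)$. For $\mu$ in this interval, $S_\mu(0)<1$, $S_\mu(\ell_2)>0$ and $S_\mu(1)<0$.

For a slope $\mu$ and an offset $o$, let $r(\mu,o)$ put the masses
$$1-o-S_\mu(\ell_1),\qquad \mu(\ell_2-\ell_1),\qquad o+S_\mu(\ell_2)$$
on the outcomes $b=1$, $b=a^{(1)}$ and $b=1/N$, respectively. These masses sum to one and are affine in $(\mu,o)$.

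By compactness, there is a constant $\theta>0$ with the following property. If $|o|\leq\theta$ and $\mu$ is within $\theta$ of $[\mu_0,\mu_0+D]$, then the three masses are at least $\theta$, and $o+S_\mu(0)\leq1$ and $o+S_\mu(1)\leq0$. For such parameters,
$$\mathbb P_{b\sim r(\mu,o)}(b\leq a)\geq o+S_\mu(\ell(a))\quad\text{for all }a\in\mathcal A,\quad\text{with equality at }a^{(1)},a^{(2)}.\tag{3}$$
Indeed, the cases $a=1$ and $a=0$ are the last two inequalities. A level $0<a<a^{(2)}$ has the same miscoverage as $a^{(2)}$ and a larger length.

*Step 2: Attaching signs to a sweep.* Take an $\varepsilon$-sweep of size $n=n_K(\varepsilon)$. We have $n\geq2$, by the formulas of Section 4.1 with $u\in\{0,1\}$, padded with zeros.

We first normalize the sweep. Replace each $z_j$ by its average with the uniform distribution. Subtract from every coordinate of $h_i$ half of the mean of its coordinates. These operations halve every $\langle z_j,h_i\rangle$ and leave $0<\|h_i\|_\infty\leq3/2$. After rescaling the $h_i$, we have
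$$z_{j,x}\geq\frac1{2K},\qquad\|h_i\|_\infty=1,\qquad\langle z_i,h_i\rangle=0,\qquad(u_j-u_i)\langle z_j,h_i\rangle\geq\frac\varepsilon3\quad(i\neq j).$$
Order the indices so that $u_1<\dots<u_n$, and let $\mu_j=\mu_0+Du_j$. Let $g_j$ be a signed coordinate vector with $\langle g_j,h_j\rangle=1$. Put
$$\gamma=\min\{v-\ell_1,\ell_2-v\},\qquad\gamma_{+1}=\gamma,\qquad\gamma_{-1}=\gamma/2,\qquad\eta=c_0\min\bigl\{\varepsilon,\sqrt{n/T}\bigr\}.$$
The constant $c_0\leq\min\{D/24,\ \theta/(2K)\}$ is fixed in Step 5.

For $\sigma\in\{-1,+1\}$, define $q_j^\sigma$ by
$$x\sim z_j,\qquad b\mid x\ \sim\ r\bigl(\mu_j+\sigma\eta\,g_{j,x}/z_{j,x},\ \ \sigma\eta\gamma_\sigma\bigr).$$
These parameters are in the range allowed by Step 1. Also let $q^\circ=z_1\otimes r(\mu_1,0)$. For a sign vector $\boldsymbol\sigma\in\{-1,+1\}^n$, set
$$Q_{\boldsymbol\sigma}=\operatorname{conv}\{q^\circ,q_1^{\sigma_1},\dots,q_n^{\sigma_n}\}.$$

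*Step 3: The target length equals $v$ for every $\boldsymbol\sigma$.* Define
$$H(\mu,p,q)=\operatorname{mis}(p,q)-\alpha+\mu\bigl(\operatorname{len}(p,q)-v\bigr).$$
For $y\in[-\gamma,\gamma]^K$, let $p[y]$ be the rule that, at $x$, mixes $a^{(1)}$ and $a^{(2)}$ with mean length $v+y_x$. The equality case of (3) gives
$$H(\mu,p[y],q_j^\sigma)=(\mu-\mu_j)\langle z_j,y\rangle+\sigma\eta\bigl(\gamma_\sigma-\langle g_j,y\rangle\bigr).\tag{4}$$

Fix any $\mu\geq0$. Let $\mu_i$ be a nearest point to $\mu$ among $\mu_1,\dots,\mu_n$, and take $y=\gamma_{\sigma_i}h_i$. We evaluate (4) at $q_j^{\sigma_j}$.

- If $j=i$, both terms vanish.
- If $j\neq i$, then $(\mu-\mu_j)/(\mu_i-\mu_j)\geq1/2$. The first term is therefore at most $-\frac12\cdot\frac\gamma2\cdot\frac{D\varepsilon}3=-\gamma D\varepsilon/12$. The second term is at most $2\eta\gamma\leq\gamma D\varepsilon/12$.

At $q^\circ$, only the first term is present, with $j=1$, and it is non-positive. Thus for every $\mu\geq0$, some rule satisfies $H(\mu,p,\cdot)\leq0$ on all of $Q_{\boldsymbol\sigma}$.

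Suppose that $\ell^\star(q)>v$ for some $q\in Q_{\boldsymbol\sigma}$. The compact convex set of the pairs $(\operatorname{mis}(p,q)-\alpha,\ \operatorname{len}(p,q)-v)$ then misses $(-\infty,0]^2$. By separation, some linear form with non-negative coefficients is positive on this set. By compactness, its first coefficient can be taken positive. This gives a $\mu\geq0$ with $H(\mu,p,q)>0$ for all $p$, a contradiction.

Finally, (3) gives $H(\mu_1,p,q^\circ)\geq0$ for all $p$, so that $\ell^\star(q^\circ)\geq v$. Hence $\ell^\star_{Q_{\boldsymbol\sigma}}=v$.

*Step 4: The opponent.* Let $m=\lceil n/2\rceil$. We define distinct random indices $I_1,\dots,I_m$, starting from $I_1=m$. For $k<m$, the set $\{I_1,\dots,I_k\}$ is an interval of integers with a neighbor in $[n]$ on each side. We let $I_{k+1}$ be one of these two neighbors, with the probabilities that ensure
$$\mathbb E[\mu_{I_{k+1}}\mid I_1,\dots,I_k]=\mu_{I_k}.$$
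Draw $\boldsymbol\sigma$ uniformly, independently of this walk. Split $[T]$ into $m$ consecutive blocks of lengths at most $\lceil T/m\rceil$, some possibly empty. During block $k$, the opponent plays $q_j^{\sigma_j}$ with $j=I_k$.

*Step 5: The signs cannot be learned in time.* Since $r$ is affine, the average of $q_j^{+1}$ and $q_j^{-1}$ is $z_j\otimes r(\mu_j,\eta\gamma/4)$. By (3), every rule $p$ thus satisfies
$$H(\mu_j,p,q_j^\sigma)\geq\frac{\eta\gamma}4+\sigma Y_j(p),\qquad\text{where}\quad Y_j(p)=\frac{\operatorname{mis}(p,q_j^{+1})-\operatorname{mis}(p,q_j^{-1})}2.$$
We have $|Y_j|\leq\|q_j^{+1}-q_j^{-1}\|_1\leq C\eta$. The two distributions have the same support, on which all masses are at least $\theta/(2K)$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, and so at most $C\eta^2$.

Fix a round $t$ in block $k$. Condition on the walk and on all signs other than $\sigma_j$, where $j=I_k$. Before round $t$, at most $T/m\leq2T/n$ observations depend on $\sigma_j$. By Pinsker's inequality, the laws of $p_t$ under $\sigma_j=+1$ and $\sigma_j=-1$ are within total variation distance $C\eta\sqrt{T/n}\leq Cc_0$. The conditional expectation of $\sigma_jY_j(p_t)$ is therefore at least $-Cc_0\eta$, where $C$ does not depend on $c_0$. Choosing $c_0$ small enough gives
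$$\mathbb E\Bigl[\mathbf 1_{b_t\leq a_t}-\alpha+\mu_{I_k}\bigl(\ell(a_t)-v\bigr)\Bigr]\geq\frac{\eta\gamma}8.\tag{5}$$

*Step 6: Losses at different prices do not cancel.* Given $I_1,\dots,I_k$, the later steps of the walk are independent of the play up to the end of block $k$. By the martingale property, we may therefore replace $\mu_{I_k}$ by $\mu_{I_m}$ in (5). Averaging over $t$ gives
$$\frac{\eta\gamma}8\leq\mathbb E\bigl\langle(1,\mu_{I_m}),\ \overline m_T-(\alpha,v)\bigr\rangle\leq(1+\mu_0+D)\ \mathbb E\,d\bigl(\overline m_T,[0,\alpha]\times[0,v]\bigr).$$
Hence, for some realization of the walk and the signs, the expected distance is at least $c\eta$. This realization is a fixed sequence $q_1,\dots,q_T$ in $Q_{\boldsymbol\sigma}$. By Step 3, its target length is $v$, which does not depend on the realization and may be revealed to the learner. ∎

## 6. Discussion and Future Work

Without covariates, adapting to $Q$ is compatible with Blackwell's rate. With covariates, the best allocation of length may have to be learned again at many prices, and sweeps count these prices.

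**Scope.** The lower bounds concern the optimal target $\ell^\star_Q$. They do not apply to the larger, covariate-blind target $\ell_{\alpha,Q}$ of Principato and Stoltz (2025), which is reached at rate $T^{-1/2}$ (Remark 10). Since our opponent's mixed actions are hidden, we also do not settle the lower-bound question of Marinov et al. (2026).

**Exact validity.** The whole loss can be put on efficiency. If our strategies are preceded by $\lceil(\sqrt T+1)/\alpha\rceil$ rounds at level $0$, they miss at most $\alpha t$ outcomes by every time $t\leq T$. This adds only $O(T^{-1/2})$ to the average length.

**Future work.** The exact growth of $n_K(\varepsilon)$ for $K\geq3$ remains open. By Theorem 3, it would determine the optimal exponent. Our strategy for $K\geq3$ is also not computationally efficient.

## Outline of the Appendices

Appendix A proves the upper bounds of Theorems 3 and 4. Appendix B proves Proposition 5.

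## Appendix A. Proofs of the Upper Bounds

We use the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2 and its proof). With $E$ experts, learning rate $\eta$, and losses in $[0,w_t]$ at round $t$, the regret of the weighted average is at most
$$\frac{\ln E}{\eta}+\frac\eta8\sum_tw_t^2.\tag{6}$$

### A.1 Reduction to a Scalar Problem

For $u\in[0,1]$, let
$$G(u,p,q)=\ell_1\bigl(\operatorname{mis}(p,q)-\alpha\bigr)+u\bigl(\operatorname{len}(p,q)-\ell^\star_Q\bigr).$$
By the definition of $\ell^\star_Q$,
$$\min_pG(u,p,q)\leq0\qquad\text{for all }u\in[0,1]\text{ and }q\in Q.\tag{7}$$
Let $\delta_t$ be the Dirac mass at $(x_t,b_t)$.

At round $t$, a *subroutine* receives a pair $(u_t,\omega_t)\in[0,1]^2$ determined by the past, outputs a rule $p_t$, and observes $(x_t,b_t)$. It can then compute the loss
$$f_t(p)=\ell_1\operatorname{mis}(p,\delta_t)+u_t\operatorname{len}(p,\delta_t)\in[0,2].$$
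This loss differs from $G(u_t,p,\delta_t)$ by a term that does not depend on $p$.

**Lemma 7.** *Suppose that a subroutine ensures*
$$\mathbb E\Bigl(\sum_{t=1}^T\omega_t\,G(u_t,p_t,\delta_t)\Bigr)_+\leq B_T\tag{8}$$
*for all inputs, all $Q$ and all $Q$-restricted opponents. Then $R_T(K)\leq C(B_T/T+T^{-1/2})$, by a strategy that always misses at most $\alpha T+\sqrt T+1$ outcomes.*

**Proof.** Let $e_t=\mathbf 1_{b_t\leq a_t}$, and define
$$Z_0=0,\qquad Z_t=(Z_{t-1}+e_t-\alpha)_+,\qquad\lambda_t=Z_{t-1}/(\alpha\sqrt T).$$
The strategy is as follows.

- If $\lambda_t\geq1/\alpha$, play $a_t=0$ and set $u_t=\omega_t=0$.
- If $\lambda_t\leq\ell_1$, play $a_t=1$ and set $u_t=\omega_t=0$.
- Otherwise, set $u_t=\ell_1/\lambda_t$ and $\omega_t=\alpha\lambda_t$, and follow the subroutine.

*Step 1: Validity.* No error occurs when $Z_{t-1}\geq\sqrt T$. Hence $\sum_{s\leq t}(e_s-\alpha)\leq Z_t\leq\sqrt T+1$ for all $t$.

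*Step 2: Efficiency.* Summing $Z_t^2\leq Z_{t-1}^2+2Z_{t-1}(e_t-\alpha)+1$ gives $\sum_t\lambda_t(e_t-\alpha)\geq-\sqrt T/(2\alpha)$. Therefore,
$$\sum_t\bigl(\ell(a_t)-\ell^\star_Q\bigr)\leq\frac{\sqrt T}{2\alpha}+\sum_tX_t,\qquad\text{where}\quad X_t=\ell(a_t)-\ell^\star_Q+\lambda_t(e_t-\alpha).$$
In the first case, $X_t\leq1-\alpha\lambda_t\leq0$. In the second case, $X_t\leq(1-\alpha)\ell_1-\ell^\star_Q\leq0$, because a valid rule outputs a non-empty set with probability at least $1-\alpha$.

In the third case, $|X_t|\leq1+1/\alpha$, and the mean of $X_t$ over the draw of $a_t$ is $\omega_tG(u_t,p_t,\delta_t)/(\alpha\ell_1)$. The deviations from these means form a martingale with expected absolute value at most $C\sqrt T$. The claim now follows from (8). ∎

### A.2 Proof of the Upper Bound of Theorem 3

The next lemma shows that few prices suffice unless there is a large sweep. Let $J=\lceil\log_2(1/\varepsilon)\rceil$.

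**Lemma 8.** *For every map $h:[0,1]\to[-1,1]^K$, there is a set $U\subset[0,1]$ of at most $4J\,n_K(\varepsilon)$ multiples of $2^{-J}$ such that, for all $u\in[0,1]$,*
$$\min_{\nu\in\Delta(U)}\ \max_{x\in[K]}\ \sum_{w\in U}\nu(w)\,(u-w)\,h(w)_x\leq2\varepsilon.\tag{9}$$

**Proof.** Say that $U$ *serves* $u$ if (9) holds. Start from $U_0=\{0,1\}$. Call a closed dyadic interval of length $2^{-j}$ *bad* if it contains a point not served by $U_j$. Obtain $U_{j+1}$ by adding the midpoints of these bad intervals to $U_j$. The parent of a bad interval is bad. By induction, the endpoints of every bad interval of length $2^{-j}$ belong to $U_j$.

Let $I=[w^-,w^+]$ be bad at stage $j$, and let $u_I\in I$ be a point not served. By the minimax theorem, there is $z_I\in\Delta([K])$ such that
$$(u_I-w)\,\langle z_I,h(w)\rangle>2\varepsilon\qquad\text{for all }w\in U_j.\tag{10}$$
In particular, $\langle z_I,h(w^-)\rangle>0>\langle z_I,h(w^+)\rangle$. Some convex combination $h_I$ of $h(w^-)$ and $h(w^+)$ therefore satisfies $\langle z_I,h_I\rangle=0$.

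Let $I'$ be another bad interval of the same stage, not adjacent to $I$. For $w\in\{w^-,w^+\}$, we have $(u_{I'}-u_I)/(u_{I'}-w)\geq1/2$. Applying (10) to $I'$ at these two points gives
$$(u_{I'}-u_I)\,\langle z_{I'},h_I\rangle\geq\varepsilon.$$
The bad intervals in even positions thus yield an $\varepsilon$-sweep, and so do those in odd positions. Each stage adds at most $2n_K(\varepsilon)$ points.

At stage $J$, inequality (10) fails at the endpoints, since $2^{-J}\leq\varepsilon$. No interval is then bad, so $U_J$ serves every point. Its size is at most $2+2J\,n_K(\varepsilon)$. ∎

We now build a subroutine satisfying (8).

*Step 1: A short list of rules handles all prices.* By (7) and the minimax theorem, for each $w\in[0,1]$ there is a rule $p_w$ with $G(w,p_w,q)\leq0$ for all $q\in Q$. Let $h(w)_x=\Lambda(p_w)_x-\ell^\star_Q$. For all $u$ and all $q\in Q$,
$$G(u,p_w,q)=G(w,p_w,q)+(u-w)\langle z(q),h(w)\rangle\leq(u-w)\langle z(q),h(w)\rangle.\tag{11}$$
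Let $U$ be given by Lemma 8 for this map $h$.

*Step 2: A class of experts that does not depend on $Q$.* Fix an $\varepsilon$-net of the rules for the distance $\max_x\|p(\cdot\mid x)-p'(\cdot\mid x)\|_1$, of size at most $(C/\varepsilon)^{KN}$. An expert consists of:

- a number $\widehat\ell$ in an $\varepsilon$-grid of $[0,1]$;
- a non-empty list of at most $4J\,n_K(\varepsilon)$ pairs $(w,\widehat p_w)$, where $w\in[0,1]$ is a multiple of $2^{-J}$ and $\widehat p_w$ is in the net.

Given $u$, the expert finds a $\nu$ minimizing the left-hand side of (9) over its list, with $h(w)_x$ replaced by $\Lambda(\widehat p_w)_x-\widehat\ell$. It recommends $\sum_w\nu(w)\widehat p_w$. The number $E$ of experts satisfies $\ln E\leq C\,n_K(\varepsilon)\ln^2(1/\varepsilon)$.

Consider the expert that uses $U$, together with approximations of the $p_w$ and of $\ell^\star_Q$. Its version of $h$ is within $2\varepsilon$ of the true one in every coordinate. Its choice of $\nu$ therefore achieves at most $6\varepsilon$ in (9). Replacing $p_w$ by $\widehat p_w$ changes $G$ by at most $2\varepsilon$. By (11), its recommendation has $G\leq8\varepsilon$ for all $u$ and all $q\in Q$.

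*Step 3: Aggregation.* Run exponential weights on the experts, with losses $\omega_tf_t$. By (6), the regret is at most $\sqrt{2T\ln E}$. For the expert of Step 2, replacing $q_t$ by $\delta_t$ adds a martingale with expected absolute value at most $2\sqrt T$. Thus (8) holds with
$$B_T=8\varepsilon T+2\sqrt T+\sqrt{2T\ln E},$$
and Lemma 7 concludes the proof. ∎

### A.3 Proof of the Upper Bound of Theorem 4

Here $K=2$, and we identify $z(q)$ with the probability that $x=1$. For a finitely supported distribution $\nu$ of pairs $(u,q)\in[0,1]\times Q$, let
$$\Phi(\nu)=\min_p\ \mathbb E_\nu\, G(u,p,q).$$
The next lemma says that using a single rule across several prices is harmful for only one sign of the correlation between price and covariate.

**Lemma 9.** *There is a sign $\sigma_Q\in\{-1,+1\}$ such that $\Phi(\nu)\leq\bigl(\sigma_Q\operatorname{Cov}_\nu(u,z(q))\bigr)_+$ for all $\nu$.*

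**Proof.** Let $(\bar u,\bar q)$ be the mean of $\nu$, so that $\bar q\in Q$. Then
$$\mathbb E_\nu\, G(u,p,q)=G(\bar u,p,\bar q)+\bigl(\Lambda(p)_1-\Lambda(p)_2\bigr)\operatorname{Cov}_\nu(u,z(q)).$$
By (7), $\Phi(\nu)\leq|\operatorname{Cov}_\nu(u,z(q))|$. The function $\Phi$ is concave, so the set $\{\Phi>0\}$ is convex. The covariance is continuous along segments and does not vanish on this set. It therefore has a constant sign there. ∎

We run one subroutine for each sign $\sigma$ and aggregate the two by exponential weights, at a cost of $C\sqrt T$. It suffices to analyze the subroutine with $\sigma=\sigma_Q$.

*Step 1: The subroutine.* Let $S=\lceil T^{1/5}\rceil$. The $3S+1$ functions $\tau_s(y)=(1-|Sy-s|)_+$, for $s=-S,\dots,2S$, sum to one on $[-1,2]$. Define
$$\phi_t(z)=\omega_t\,\bigl(\tau_s(u_t+\sigma z),\ u_t\,\tau_s(u_t+\sigma z)\bigr)_{s}\in\mathbb R^{6S+2},$$
so that $\|\phi_t(z)\|^2\leq2$.

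The subroutine issues forecasts $\widehat z_t\in[0,1]$ of $\xi_t=\mathbf 1_{x_t=1}$ and maintains
$$D_t=\sum_{r\leq t}\phi_r(\widehat z_r)(\xi_r-\widehat z_r).$$
It takes $\widehat z_t$ to be a zero of the continuous piecewise linear function $z\mapsto\langle D_{t-1},\phi_t(z)\rangle$. If this function is positive throughout $[0,1]$, it takes $\widehat z_t=1$, and if it is negative throughout, it takes $\widehat z_t=0$. In every case, $\langle D_{t-1},\phi_t(\widehat z_t)\rangle(\xi_t-\widehat z_t)\leq0$, so that $\|D_T\|^2\leq2T$.

Let $W_{s,t}=\omega_t\,\tau_s(u_t+\sigma\widehat z_t)$. For each $s$, the subroutine runs exponential weights on the $(N+1)^2$ deterministic rules, with losses $W_{s,t}f_t$ and learning rate $\sqrt{S/T}$. This produces rules $p_{s,t}$. The output is
$$p_t=\sum_s\tau_s(u_t+\sigma\widehat z_t)\,p_{s,t}.$$

*Step 2: Regret.* Since $\sum_{s,t}W_{s,t}^2\leq T$, summing (6) over $s$ gives
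$$\sum_t\omega_tG(u_t,p_t,\delta_t)\leq\sum_s\min_p\sum_tW_{s,t}G(u_t,p,\delta_t)+C\sqrt{ST}.$$
For each $s$ and each deterministic rule, replacing $\delta_t$ by $q_t$ changes the inner sum by a martingale with second moment at most $4\,\mathbb E\sum_tW_{s,t}^2$. By the Cauchy–Schwarz inequality, the expected absolute values of these martingales sum to at most $C\sqrt{ST}$.

It remains to bound $\sum_sT_s\Phi(\nu_s)$. Here $T_s=\sum_tW_{s,t}$, and $\nu_s$ gives weight $W_{s,t}/T_s$ to round $t$. Indices with $T_s=0$ are omitted.

*Step 3: Covariances.* Under $\nu_s$, the quantity $u_t+\sigma\widehat z_t$ lies within $1/S$ of $s/S$. Therefore,
$$4\sigma\operatorname{Cov}_{\nu_s}(u_t,\widehat z_t)=\operatorname{Var}_{\nu_s}(u_t+\sigma\widehat z_t)-\operatorname{Var}_{\nu_s}(u_t-\sigma\widehat z_t)\leq S^{-2}.$$
Moreover, since the mean of $u_t$ under $\nu_s$ lies in $[0,1]$,
$$\sum_sT_s\bigl|\operatorname{Cov}_{\nu_s}(u_t,\ z(q_t)-\widehat z_t)\bigr|\leq\Bigl\|\sum_t\phi_t(\widehat z_t)\bigl(z(q_t)-\widehat z_t\bigr)\Bigr\|_1.$$
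The vector on the right is $D_T$ plus a martingale whose expected squared norm is at most $2T$. Its expected $\ell^1$-norm is thus at most $2\sqrt{(6S+2)\,2T}$.

By Lemma 9, inequality (8) holds with
$$B_T=\frac{T}{4S^2}+C\sqrt{ST}\leq C\,T^{3/5}.$$
Lemma 7 concludes the proof. ∎

**Remark 10.** When $K=1$, there is no covariance term and $\Phi\leq0$. A single copy of exponential weights then gives $B_T\leq C\sqrt T$, hence $R_T(1)\leq C/\sqrt T$. In this case $\ell^\star_Q\leq\ell_{\alpha,Q}$, because the pure response that defines $\ell_{\alpha,Q}$ is a valid rule.

## Appendix B. Proof of Proposition 5

### B.1 Upper Bound on the Size of a Sweep

Consider an $\varepsilon$-sweep with $u_1<\dots<u_n$ and $n\geq2$, and let $k=(n-1)/2$. At least $k$ indices $i$ satisfy $u_{i+1}-u_i\leq1/k$. For each of them, $\langle z_{i+1},h_i\rangle\geq k\varepsilon$, while $\langle z_j,h_i\rangle\leq0$ for all $j\leq i$.

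The corresponding points $z_{i+1}$ are thus $k\varepsilon$-separated in $\ell^1$-norm, and $k\varepsilon\leq1$. The simplex has dimension $K-1$ and diameter $2$, so a volume comparison gives $k\leq(5/(k\varepsilon))^{K-1}$. Hence $n\leq1+2(5/\varepsilon)^{(K-1)/K}$.

### B.2 A Multiscale Construction

We compare integers digit by digit and use the same $K-2$ coordinates for all digits. One further coordinate, together with the constant term, cancels the interference from the digits that two integers share.

**Lemma 11.** *On the digits $\{0,\dots,M-1\}$, let $\kappa(e,e')=P(e,e')+f(e)+f'(e')$, where $P(e,e')=\langle A_e,A'_{e'}\rangle$ with $A_e,A'_{e'}\in\mathbb R^{K-2}$. Assume that*
$$|P|\leq1,\qquad\kappa(e,e)=0,\qquad1\leq\operatorname{sign}(e-e')\,\kappa(e,e')\leq B\quad(e\neq e').$$
*Let $r\in(0,1)$ satisfy*
$$\zeta:=1-\frac{Br^2}{1-r^2}-\frac{4r}{(1-r)(1-r^2)}>0.$$
*Then $n_K(\varepsilon)\geq c'\varepsilon^{-1/(1+\beta)}$, where $\beta=\ln(r^{-2})/\ln M$ and $c'>0$ does not depend on $\varepsilon$.*

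**Proof.** Fix a depth $J\geq1$. Write each $i\in\{0,\dots,M^J-1\}$ in base $M$ as $i_0i_1\dots i_{J-1}$, most significant digit first. Define
$$\begin{aligned}\Psi(i,j)=\sum_kr^{2k}\kappa(i_k,j_k)&+\sum_{k<m}r^{k+m}\bigl(P(i_k,j_m)-P(j_k,j_m)\bigr)\\&+\sum_{k>m}r^{k+m}\bigl(P(i_k,j_m)-P(i_k,i_m)\bigr).\end{aligned}$$

*Step 1: Signs.* Clearly $\Psi(i,i)=0$. Suppose that $i$ and $j$ first differ at position $k_0$. Every term with an index smaller than $k_0$ then vanishes. The term $k=k_0$ of the first sum has the sign of $i-j$ and absolute value at least $r^{2k_0}$. The remaining terms are bounded using $|\kappa|\leq B$, $|P|\leq1$ and
$$\sum_{k,m\geq0,\ k\neq m}r^{k+m}=\frac{2r}{(1-r)(1-r^2)}.$$
This gives $\operatorname{sign}(i-j)\,\Psi(i,j)\geq\zeta r^{2k_0}\geq\zeta r^{2J}$.

*Step 2: Dimension.* Collecting terms,
$$\Psi(i,j)=\Bigl\langle\sum_kr^kA_{i_k},\ \sum_mr^mA'_{j_m}\Bigr\rangle+F(i)+F'(j).$$
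The two vectors and the functions $F,F'$ are bounded independently of $J$. For each $j$, the quantity $\Psi(i,j)$ is thus an affine function, with bounded coefficients, of the bounded vector
$$V_i=\Bigl(\sum_kr^kA_{i_k},\ F(i)\Bigr)\in\mathbb R^{K-1}.$$

Choose an affine bijection from $\mathbb R^{K-1}$ onto the affine hull of $\Delta([K])$, independent of $J$, that maps every $V_i$ to a point $z_i$ of the simplex. Affine functions on this hull are restrictions of linear forms. Hence $\langle z_i,h_j\rangle=c_1\Psi(i,j)$ for some $h_j\in[-1,1]^K$ and some $c_1>0$ independent of $J$.

With $u_i=i/M^J$, we obtain a sweep of size $M^J$ and parameter $c_1\zeta r^{2J}M^{-J}=c_1\zeta\,(M^J)^{-(1+\beta)}$. The claim follows because $n_K$ is non-increasing and at least $1$. ∎

### B.3 Two Choices of Digit Comparison

**The case $K\geq4$.** Take $M=K-2$ and $\kappa(e,e')=P(e,e')=\operatorname{sign}(e-e')$, which has rank at most $K-2$. With $B=1$ and $r=1/6$, we get $\zeta=1-1/35-144/175>0$. This yields $\beta=\ln36/\ln(K-2)$.

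**The case $K=3$.** Let $X_e=\sin(\pi e/4)$ and $Y_e=\cos(\pi e/4)$, and set
$$\kappa(e,e')=\frac56\Bigl(e-e'+X_eY_{e'}-\frac{X_eY_e+X_{e'}Y_{e'}}2\Bigr).$$
This has the required form, with the rank-one kernel $P(e,e')=\frac56X_eY_{e'}$. The expression in parentheses equals
$$e-e'+\frac12\sin\frac{\pi(e-e')}4-\frac12(X_e-X_{e'})(Y_e-Y_{e'}).$$
For $k=|e-e'|\geq1$, we have $|(X_e-X_{e'})(Y_e-Y_{e'})|\leq1-\cos(\pi k/4)$. Therefore,
$$\frac65\operatorname{sign}(e-e')\,\kappa(e,e')\geq k-\frac12+\frac{\sin(\pi k/4)+\cos(\pi k/4)}2.$$
The right-hand side equals $(1+\sqrt2)/2$ for $k=1$, equals $2$ for $k=2$, and is at least $(5-\sqrt2)/2$ for $k\geq3$. All three values exceed $6/5$, as required.

We also have $|\kappa|\leq\frac56(M+\frac12)$. Take $M=11000$, $B=9168$ and $r=1/100$. Then $\zeta>1-0.917-0.041>0$, and $\beta=\ln10000/\ln11000$. Padding with zero coordinates extends this bound to all $K\geq3$. ∎
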